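# On Stability and Instability of an Evolution Strategy with Adaptive Augmented Lagrangian Constraint Handling

Claude

*Autonomous unpublished manuscript*

## Abstract

Atamna, Auger and Hansen showed that evolution strategies with an adaptive augmented Lagrangian have an exact linear rate, of undetermined sign, provided that a normalized Markov chain is stable. We study this hypothesis for their $(\mu/\mu_{\mathrm w},\lambda)$ algorithm, without changing any update rule. For strictly convex quadratic objectives and linearly independent active linear constraints, we prove stability under three conditions: the step-size grows on linear functions, the penalty factors change slowly enough, and the thresholds $k_1$ and $k_2$ of the penalty rule are respectively small and large enough. For standard weights, a large population, and large step-size and penalty dampings, we also prove that the algorithm converges linearly from every initial state. A restriction on the thresholds is necessary. If there are sufficiently many orthogonal constraints relative to $k_2$ and the population size, the largest penalty factor diverges geometrically. In particular, with its published parameter setting, the algorithm almost surely fails to converge on a bound-constrained sphere function of very high dimension.

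*Keywords:* augmented Lagrangian, evolution strategies, penalty adaptation, Harris recurrence, linear convergence

## 1. Introduction

Evolution strategies (ESs) minimize a function by ranking randomly sampled points. To apply them to the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

one can rank the points on an augmented Lagrangian (AL). Its Lagrange factors $\gamma_t$ and penalty factors $\omega_t$ are updated at each iteration, together with the mean $X_t$ and the step-size $\sigma_t$.

The main theorem of Atamna, Auger and Hansen [4, Theorem 2] concerns such algorithms on convex quadratic problems with active linear constraints. It states that $|X_t-x_{\rm opt}|$, $|\gamma_t-\gamma_{\rm opt}|$ and $\sigma_t$ share an almost sure exponential rate $-\mathrm{CR}$, *if* a normalized Markov chain is positive Harris recurrent and satisfies three integrability conditions. Stability is supported there by simulations only, and the sign of CR is not determined.

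We address both questions for the concrete algorithm of [4], whose penalty factors are neither fixed nor confined to a bounded set. The penalty rule has two thresholds, $k_1$ and $k_2$. For strictly convex quadratic objectives and linearly independent active linear constraints, we obtain the following results.

1. **Stability (Theorem 1).** Under two explicit inequalities on the speed of the penalty update, the hypotheses of [4, Theorem 2] hold for $k_1$ small and $k_2$ large enough. The bounds on $k_1,k_2$ do not depend on the Hessian.
2. **Linear convergence (Theorem 2 and Proposition 3).** If, in addition, the weights are standard and the population and the step-size and penalty dampings are large, then $\mathrm{CR}>0$. Here the bounds may depend on the Hessian.
3. **Instability (Theorem 3).** With sufficiently many orthogonal constraints, both the hypothesis and the conclusion of [4, Theorem 2] are false. This includes the parameter setting of [4] in very high dimension.

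The bounds on $k_1,k_2$ in the first two results are not explicit. We do not claim that they cover the values $k_1=3$, $k_2=5$ of the experiments in [4].

Section 2 reviews earlier work, Section 3 defines the algorithm, and Section 4 introduces the normalized chain. The results are stated in Section 5 and discussed in Section 6. Appendix A contains the proofs, and Appendix B the facts on Markov chains that they use.

### Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $u\cdot v$ for the inner product, and $|x|_H^2=x^\top Hx$. The symbol $\mathcal N$ denotes a standard normal vector in $\mathbb R^n$, and $e_n=E|\mathcal N|$. For $\omega=(\omega^1,\dots,\omega^m)$, we set $\Omega=\operatorname{diag}(\omega)$ and call the extreme entries $\omega^{\min}$ and $\omega^{\max}$. When time indices are omitted, a prime on a state variable marks the next iteration. The positive constants $c,C$ may change from line to line.

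## 2. Augmented Lagrangian Evolution Strategies: Overview and Related Work

Arnold and Porter [2] introduced the penalty rule studied here, for a $(1+1)$-ES with one constraint. Its Markov chain analysis was begun in [3] and extended to populations and several constraints in [4]. Both papers assume stability. Dufossé and Hansen [9] reported failure cases in experiments with CMA-ES and revised the default parameters. Porter [15] examined weaknesses of the approach and proposed an exact Lagrangian alternative. We know of no earlier proof of stability or instability for this penalty rule.

For unconstrained problems, the Markov chain method is laid out in [5]. Touré, Auger and Hansen [18] proved stability of ESs with recombination on smooth scaling-invariant functions, when the expected log step-size increases on linear functions. Gissler [10] proved that the rate is positive on convex quadratics, for a small learning rate of the mean and a large damping, and deduced local convergence to nondegenerate minima. These works involve neither multipliers nor penalties. The algorithm below also has no learning rate for the mean. Constraint handling by resampling, on a linear problem, is analyzed in [8].

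Several of our tools come from earlier work.

- We bound a small power of the normalized state by comparison with linear functions, as in [18], and exponentiate an additive drift, as in [11].
- We prove irreducibility by steering the chain, in the spirit of [7].
- Potentials that penalize small step-sizes appear in [1]. Adding primal and dual errors is a standard device for multiplier methods [12].
- The monotone likelihood ratio argument for truncated Gaussians is of the kind used in [14].
- Counting possible rankings underlies the lower bounds of [17], and rankings are coupled through anti-concentration in [10].

## 3. Algorithmic Framework

### 3.1. The ES with Adaptive AL

We study the $(\mu/\mu_{\rm w},\lambda)$-CSA$_{\rm off}$-AL [4, Algorithm 1]. It uses

$$h(x,\gamma,\omega)=f(x)+\gamma\cdot g(x)+\tfrac12\, g(x)^\top\Omega\, g(x). \tag{2}$$

At iteration $t$, draw independent standard normal vectors $U^1,\dots,U^\lambda$. Let the permutation $\varsigma$ sort the values $h(X_t+\sigma_tU^j,\gamma_t,\omega_t)$ increasingly, with ties broken by index. Put $W_{t+1}=\sum_{i\le\mu}w_iU^{\varsigma(i)}$ and

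$$X_{t+1}=X_t+\sigma_tW_{t+1},\qquad \sigma_{t+1}=\sigma_t\,\eta(W_{t+1}),\qquad \gamma_{t+1}=\gamma_t+\alpha\,\Omega_t\,g(X_{t+1}), \tag{3}$$

where

$$\eta(u)=e^{\ell(u)/d_\sigma},\qquad \ell(u)=\frac{|u|}{|w|e_n}-1 . \tag{4}$$

Finally, $\omega^i_{t+1}=e^{\varepsilon}\omega^i_t$ if

$$\omega_t^ig_i(X_{t+1})^2<\frac{k_1}{n}\,\big|h(X_{t+1},\gamma_t,\omega_t)-h(X_t,\gamma_t,\omega_t)\big|\quad\text{or}\quad k_2\,|g_i(X_{t+1})-g_i(X_t)|<|g_i(X_t)|, \tag{5}$$

and $\omega^i_{t+1}=e^{-4\varepsilon}\omega^i_t$ otherwise.

In the notation of [4], $\alpha=1/d_\gamma$ and $\varepsilon=\ln\chi/(4d_\omega)$. The *published setting* of [4] has $\lambda=4+\lfloor3\ln n\rfloor$, $\mu=\lfloor\lambda/2\rfloor$, $d_\sigma\ge2$, $d_\gamma=d_\omega=5$, $\chi=2^{1/n}$, $k_1=3$ and $k_2=5$. Its weights are proportional to expected normal order statistics.

### 3.2. Assumptions

**A1** We have $n\ge2$, $\mu<\lambda$, $w_1\ge\dots\ge w_\mu>0$ and $\sum_i w_i=1$. The parameters $d_\sigma,\alpha,\varepsilon,k_1,k_2$ and the initial values $\sigma_0,\omega_0^i$ are positive.

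**A2** The constraints are $g(x)=Ax+b$, and the rows $a_1,\dots,a_m$ of $A$ are linearly independent.

**A3** The objective is $f(x)=\frac12x^\top Hx$ with $H$ symmetric positive definite, and all constraints are active at the solution $x_{\rm opt}$ of (1). The multiplier $\gamma_{\rm opt}$ is defined by $Hx_{\rm opt}+A^\top\gamma_{\rm opt}=0$.

Let $W_{\rm lin}$ be the step obtained by ranking on a nonzero linear function. The growth rate of the step-size on linear functions is $r=E\ln\eta(W_{\rm lin})$.

**A4** We have $\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon$ is a fixed number with $5\bar\varepsilon<r$ and $4\bar\varepsilon<\alpha$.

To check A4, let $\mathcal N_{1:\lambda}\le\dots\le\mathcal N_{\lambda:\lambda}$ be standard normal order statistics. Put $c_w=-\sum_i w_iE\mathcal N_{i:\lambda}$, which is positive by A1, and $\zeta=c_w/|w|$. We show in Appendix A.1 that

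$$E\,\ell(W_{\rm lin})\ \ge\ \frac{\zeta^2-1}{2\sqrt{n(\zeta^2+n-1)}}\qquad\text{if }\zeta\ge1. \tag{6}$$

In the published setting with $n=10$, we have $\zeta^2\approx3.96$ and $d_\sigma=2$. Hence $r>0.06$, while $5\varepsilon<0.018$ and $\alpha=0.2$, so A4 holds.

## 4. Invariance and the Normalized Markov Chain

### 4.1. Scaling of the Objective and the Constraints

Let $\beta_0,\dots,\beta_m>0$, and replace $(f,g_i,\gamma^i,\omega^i)$ by $(\beta_0f,\ \beta_ig_i,\ \beta_0\gamma^i/\beta_i,\ \beta_0\omega^i/\beta_i^2)$. This multiplies $h$ by $\beta_0$, preserves the test (5), and commutes with (3). It is the invariance of [4, Proposition 1], applied to each constraint separately. We therefore assume throughout that $|a_i|=1$ and, under A3, that $\|H\|=1$.

### 4.2. The Normalized Chain

Assume A1–A3. The chain of [4] is $\Phi_t=(Y_t,\Gamma_t,\omega_t)$, with $Y_t=(X_t-x_{\rm opt})/\sigma_t$ and $\Gamma_t=(\gamma_t-\gamma_{\rm opt})/\sigma_t$. It satisfies

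$$Y'=\frac{Y+W}{\eta(W)},\qquad \Gamma'=\frac{\Gamma+\alpha\Omega A(Y+W)}{\eta(W)}. \tag{7}$$

The Hessian $Q=H+A^\top\Omega A$ of $h$ can be arbitrarily ill-conditioned. To obtain estimates that are uniform in $\omega$, we use the variables

$$q=\max(1,\omega^{\max}),\qquad Z=\frac{QY+A^\top\Gamma}{q},\qquad G=\frac{\Omega AY}{q},\qquad N=1+|Z|+|G|. \tag{8}$$

We have $1\le\|Q\|/q\le m+1$. Moreover $h(X+\sigma u,\gamma,\omega)-h(X,\gamma,\omega)=\sigma^2qF(u)$, where

$$F(u)=Z\cdot u+\frac{u^\top Qu}{2q}. \tag{9}$$

Thus the samples are ranked on $F$, and (5) becomes

$$\frac{\omega^i}{q}\big(a_i\cdot(Y+W)\big)^2<\frac{k_1}{n}|F(W)|\quad\text{or}\quad k_2|a_i\cdot W|<|a_i\cdot Y|. \tag{10}$$

In particular, $\Phi$ is a homogeneous Markov chain. We denote its kernel by $P$.

Since $1\equiv-4\pmod5$, the chain never leaves the *class*

$$\mathcal S(\omega_0)=\mathbb R^n\times\mathbb R^m\times\big\{(\omega_0^ie^{\varepsilon j_i})_{i\le m}\ :\ j\in\mathbb Z^m,\ j_1\equiv\dots\equiv j_m \bmod 5\big\}.$$

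There are uncountably many disjoint classes, so $\Phi$ is never irreducible on $\mathbb R^n\times\mathbb R^m\times\mathbb R^m_{>0}$. The recurrence hypothesis of [4] must therefore be read on a class. The last factor of a class carries the discrete topology.

## 5. Stability and Linear Convergence

### 5.1. Analysis of Stability

We first establish a drift inequality that controls $N$ and bounds the penalty factors from both sides.

**Proposition 1.** *Assume A1–A4. There are constants $s,\beta,c,c_0\in(0,1)$ and $C$, independent of $H,\varepsilon,k_1,k_2$, with the following property. For every $\omega^\sharp\in(0,1]$ there is $k_*>0$, independent of $H$ and $\varepsilon$, such that for $k_1\le k_*$ and $k_2\ge1/k_*$ some finite measurable function $V$ satisfies*

$$PV\le(1-c)V+C,\qquad V\ge\max\Big\{N^s,\ \Big(\frac{\omega^{\max}}{\omega^\sharp}\Big)^{\beta/\varepsilon},\ \Big(\frac{\theta}{\omega^{\min}}\Big)^{\beta/\varepsilon}\Big\},\qquad \theta=\frac{c_0k_1}{(1+k_2)^2}. \tag{11}$$

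Unlike in the unconstrained case, a large state need not have a large gradient $Z$, because the mean may sit at the minimizer of an AL with wrong multipliers. The key observation is that the multiplier update then moves the gradient steadily. When $N$ is large, $Z$ can be small at most once in a window of fixed length. At all other times the step-size grows as on a linear function.

**Proposition 2.** *Assume A1–A3 and $k_1<n/m$. On each class, $\Phi$ is $\varphi$-irreducible and compact sets are petite.*

Together, these propositions give the hypotheses of [4, Theorem 2].

**Theorem 1.** *Assume A1–A4. There is $k_*>0$, depending only on $n,\lambda,w,d_\sigma,\alpha,\bar\varepsilon$ and $A$, such that the following holds for $k_1\le k_*$ and $k_2\ge1/k_*$.*

*On each class, $\Phi$ is positive Harris recurrent. The functions $\ln|Y|$, $\ln|\Gamma|$ and $\mathcal R(\phi)=E_\phi\ln\eta(W)$ are integrable for its invariant probability $\pi$. From every initial state in the class, almost surely,*

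$$\lim_{t\to\infty}\frac{\ln|X_t-x_{\rm opt}|}{t}=\lim_{t\to\infty}\frac{\ln|\gamma_t-\gamma_{\rm opt}|}{t}=\lim_{t\to\infty}\frac{\ln\sigma_t}{t}=-\mathrm{CR}, \tag{12}$$

*where $\mathrm{CR}=-\int\mathcal R\,d\pi$ may depend on the class.*

### 5.2. Analysis of Linear Convergence

To determine the sign of CR, we use a condition on the unconstrained ES with its step-size frozen at $1$. Let $P_0$ be the kernel of $y\mapsto y+W$ when the points $y+U^j$ are ranked on $f$.

**A5** We have $E\ell(W_{\rm lin})>0$, and $\int E_y\ell(W)\,\nu(dy)<0$ for every invariant probability $\nu$ of $P_0$.

In words, the step-size rule asks for an increase on a slope, and for a decrease once the frozen ES has stalled. This condition involves only $H$, $\lambda$ and $w$.

**Theorem 2.** *Assume A1–A3 and A5. There is $d_*$, depending only on $H,\lambda,w$, with the following property. For all $d_\sigma\ge d_*$ and $\alpha>0$ there is $k_*\in(0,1/2]$, depending also on the problem, such that whenever*

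$$k_1\le k_*,\qquad k_2\ge1/k_*,\qquad \varepsilon\ln(k_2/k_1)\le k_*,$$

*the conclusions of Theorem 1 hold with $\mathrm{CR}>0$ on every class.*

The proof uses a primal–dual potential that contracts while the penalty factors are small. By (11), the remaining states have stationary probability $O(e^{-\beta/\varepsilon})$, which is too small to offset the contraction.

The next result verifies A5 for large populations. We set $w_i=0$ for $i>\mu$.

**Proposition 3.** *Fix $n\ge2$ and $H$ as in A3. For each $\lambda$, choose weights as in A1 with $\mu\le\lambda/2$, such that the profiles $x\mapsto\lambda w_{\lceil\lambda x\rceil}$ converge in $L^2(0,1)$ as $\lambda\to\infty$. Then A5 holds for all sufficiently large $\lambda$.*

For $\mu=\lfloor\lambda/2\rfloor$, this covers the standard choices: equal weights, the logarithmic weights of CMA-ES, and the weights of [4]. Hence every problem satisfying A2–A3 has a range of parameters in which the algorithm converges linearly from every initial state, with no stability assumption.

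### 5.3. Instability with Many Constraints

The condition on $k_2$ cannot be dropped, however small $k_1$ and $\varepsilon$ are.

**Theorem 3.** *Assume A1–A2 with mutually orthogonal rows $a_i$, and let $f$ be any measurable function. Put $k=\max(1,k_2)$ and $\Lambda=\ln(1+\lambda!)$, and suppose that*

$$\kappa:=\frac1{10}+6k\sqrt{\frac\Lambda m}+\frac{28k^2}{d_\sigma}\sqrt{\frac\Lambda n}<\frac15 . \tag{13}$$

*(i) From every initial state, almost surely,*

$$\liminf_{t\to\infty}\frac{\ln\omega_t^{\max}}t\ge\varepsilon(1-5\kappa),\qquad \liminf_{t\to\infty}\frac1t\ln\frac{|\gamma_{t+1}-\gamma_t|}{\sigma_t}\ge\varepsilon(1-5\kappa).$$

*(ii) Under A3, $\Phi$ has no invariant probability, and almost surely (12) holds for no real number CR.*

*(iii) Under A3 with $H=I$ and $m\le n-3$, from every initial state, $\inf_{t\ge1}|X_t-x_{\rm opt}|>0$ almost surely.*

The reason is that one ranking carries too little information to steer many coordinates. Most constraint values then behave like random walks and become large compared with their increments. The second test in (5) responds by raising the penalty.

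In the published setting, (13) holds as soon as $m\ge1.5\cdot10^7\Lambda$, and $\Lambda=O(\ln n\,\ln\ln n)$. For all large $n$, the algorithm therefore almost surely fails to converge to the minimizer of $\frac12|x|^2$ subject to $x_i\ge1$ for $i\le n/2$.

## 6. Discussion

The stability assumed in [4] holds in one parameter region and fails in another. In part of the first region we also obtained the sign of the rate, and hence global linear convergence of the mean and the Lagrange factors. Theorem 3 shows that, with the published population size and damping, no constant value of $k_2$ works for all numbers of constraints.

The gap between the two regions is wide. The constant in Theorem 3 is very large, so the theorem does not conflict with the experiments of [4], which have $m\le9$. Stability of the published setting in moderate dimension remains open. So do the cases of inactive or nonlinear constraints, cumulation, and covariance matrix adaptation.

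## References

[1] Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. *GECCO*, 2018.

[2] D. V. Arnold, J. Porter. Towards an augmented Lagrangian constraint handling approach for the (1+1)-ES. *GECCO*, 2015.

[3] A. Atamna, A. Auger, N. Hansen. Analysis of linear convergence of a (1+1)-ES with augmented Lagrangian constraint handling. *GECCO*, 2016.

[4] A. Atamna, A. Auger, N. Hansen. On invariance and linear convergence of evolution strategies with augmented Lagrangian constraint handling. *Theoretical Computer Science* 832, 2020.

[5] A. Auger, N. Hansen. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM Journal on Optimization* 26, 2016.

[6] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

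[7] A. Chotard, A. Auger. Verifiable conditions for the irreducibility and aperiodicity of Markov chains by analyzing underlying deterministic models. *Bernoulli* 25, 2019.

[8] A. Chotard, A. Auger, N. Hansen. Markov chain analysis of cumulative step-size adaptation on a linear constrained problem. arXiv:1510.04409, 2015.

[9] P. Dufossé, N. Hansen. Augmented Lagrangian, penalty techniques and surrogate modeling for constrained optimization with CMA-ES. *GECCO*, 2021.

[10] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

[11] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 1982.

[12] M. Hong, Z.-Q. Luo. On the linear convergence of the alternating direction method of multipliers. *Mathematical Programming* 162, 2017.

[13] S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

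[14] R. Mukerjee, S. H. Ong. Variance and covariance inequalities for truncated joint normal distribution via monotone likelihood ratio and log-concavity. *Journal of Multivariate Analysis* 139, 2015.

[15] J. Porter. *Augmented and exact Lagrangian approaches to continuous constrained optimization with evolution strategies*. Thesis, Dalhousie University, 2022.

[16] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34, 1973.

[17] O. Teytaud, S. Gelly. General lower bounds for evolutionary algorithms. *PPSN*, 2006.

[18] C. Touré, A. Auger, N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization* 86, 2023.

## Appendix A. Proofs

### Appendix A.1. Preliminary Estimates

*Domination.* Given the past, $W$ is one of $\lambda!$ vectors, one for each permutation, and each of them is distributed as $|w|\mathcal N$. Hence, for Borel sets $B$,

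$$\Pr(W\in B)\le\lambda!\,\Pr(|w|\mathcal N\in B). \tag{A.1}$$

Uniformly in the state, $|W|$ therefore has bounded exponential moments of every order, and $a_i\cdot W$ has a bounded density. Note also that $\eta\ge e^{-1/d_\sigma}$.

*Anti-concentration.* If the Hessian of a quadratic polynomial $p$ has an eigenvalue at least $1$, then

$$\Pr(|p(\mathcal N)|\le x)\le2\sqrt x. \tag{A.2}$$

Indeed, on each line parallel to the corresponding eigenvector, the set $\{|p|\le x\}$ has length at most $4\sqrt x$.

*Linear limit.* The quadratic part of $F(u)$ is at most $(m+1)|u|^2/2$. So, as $|Z|\to\infty$, the rankings on $F$ and on $u\mapsto Z\cdot u$ agree with probability tending to $1$, uniformly in $H$ and $\omega$.

*Recursion for $Z$ and $G$.* Let $D=\Omega'\Omega^{-1}$, a diagonal matrix with entries $e^\varepsilon$ or $e^{-4\varepsilon}$. Put $Z^+=Z+QW/q$ and $G^+=G+\Omega AW/q$. Substituting (7) into (8) gives

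$$G'=\frac{q}{q'\eta}\,DG^+,\qquad Z'=\frac{q}{q'\eta}\Big(Z^++A^\top\big((\alpha-1)I+D\big)G^+\Big). \tag{A.3}$$

For $\varepsilon\le\bar\varepsilon$, this implies

$$N'\le C(1+|W|)\,N. \tag{A.4}$$

*Proof of (6).* The variable $|W_{\rm lin}|/|w|$ has the law of $\sqrt{\xi^2+\Xi}$, where $E\xi=-\zeta$ and $\Xi\sim\chi^2_{n-1}$ is independent of $\xi$. By Jensen's inequality, its mean is at least $E\sqrt{\zeta^2+\Xi}$, while $e_n\le E\sqrt{1+\Xi}$. The difference of these two bounds is at least

$$E\,\frac{\zeta^2-1}{2\sqrt{\zeta^2+\Xi}}\ \ge\ \frac{\zeta^2-1}{2\sqrt{\zeta^2+n-1}} .$$

Divide by $e_n\le\sqrt n$. ∎

### Appendix A.2. Proof of Proposition 1

All constants in this subsection are independent of $H,k_1,k_2$, of $\varepsilon\le\bar\varepsilon$, and of the initial state.

**Lemma 1.** *Assume A1–A4. Let $j\in\{0,2\}$ and $s\in(0,1]$ satisfy $e^{5\bar\varepsilon(j+s)}E\,\eta(W_{\rm lin})^{-s}<1$. For every sufficiently large $T$ there is $R$ such that*

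$$E\big[\sigma_T^jN_T^{j+s}\big]\le\tfrac12\,\sigma_0^jN_0^{j+s}\qquad\text{whenever }N_0\ge R.$$

*Proof.* Choose $\rho$ with $E\eta(W_{\rm lin})^{-s}<\rho<e^{-5\bar\varepsilon(j+s)}$. By the linear limit, there is $R_0$ such that $E\eta(W)^{-s}\le\rho$ whenever $|Z|>R_0$. Call a time $t$ *bad* if $|Z_t|\le R_0$, and let $\nu_t$ count the bad times before $t$. With $K=e^{s/d_\sigma}/\rho$, the process $(\sigma_0/\sigma_t)^s\rho^{-t}K^{-\nu_t}$ is a supermartingale. Therefore

$$E\big[(\sigma_0/\sigma_T)^s;\ \nu_T\le1\big]\le K\rho^T. \tag{A.5}$$

Consider the event $\mathcal A=\{|W_t|\le L\text{ for all }t\le T\}$. Let $O(1)$ denote quantities bounded on $\mathcal A$ in terms of $T$ and $L$. Put

$$(p_t,v_t)=\frac{\sigma_tq_t}{\sigma_0q_0}\,(Z_t,G_t).$$

The prefactor is $O(1)$, so (A.3) gives

$$v_{t+1}=D_tv_t+O(1),\qquad p_{t+1}=p_t+A^\top\big((\alpha-1)I+D_t\big)v_t+O(1). \tag{A.6}$$

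Suppose that $t_1<t_2<T$ are both bad. Then $p_{t_1}$ and $p_{t_2}$ are $O(1)$, and

$$p_{t_2}-p_{t_1}=A^\top\Theta v_0+O(1),\qquad \Theta=\sum_{t_1\le t<t_2}\big((\alpha-1)I+D_t\big)D_{t-1}\cdots D_0 .$$

The matrix $\Theta$ is diagonal, with entries at least $(\alpha-4\bar\varepsilon)e^{-4\bar\varepsilon T}>0$. Since $A^\top$ is injective, $v_0=O(1)$. Then (A.6) gives $p_0=O(1)$, and so $N_0=O(1)$. Consequently $\nu_T\le1$ on $\mathcal A$ when $N_0$ is large enough.

For large $N_0$, (A.6) and $q_T\ge e^{-4\bar\varepsilon T}q_0$ also give, on $\mathcal A$,

$$\sigma_TN_T\le C_0Te^{5\bar\varepsilon T}\sigma_0N_0,$$

with $C_0$ independent of $T$ and $L$. Writing $\sigma_T^jN_T^{j+s}=(\sigma_TN_T)^{j+s}\sigma_T^{-s}$ and using (A.5), we obtain

$$E\big[\sigma_T^jN_T^{j+s};\mathcal A\big]\le\big(C_0Te^{5\bar\varepsilon T}\big)^{j+s}K\rho^T\,\sigma_0^jN_0^{j+s}.$$

The coefficient is at most $1/4$ for large $T$. Given such a $T$, choose $L$ so large that $\mathcal A^c$ contributes at most $\frac14\sigma_0^jN_0^{j+s}$. This is possible by (A.1), (A.4) and the Cauchy–Schwarz inequality. Choose $R$ last. ∎

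**Lemma 2.** *(a) There is $c_0\in(0,1)$ such that $\omega^i$ decreases with probability at most $1/10$ whenever $\omega^i\le\theta=c_0k_1/(1+k_2)^2$.*

*(b) Given $R,\tau>0$, there is $k_*>0$ with the following property. If $k_1\le k_*$, $k_2\ge1/k_*$, $N\le R$ and $\omega^i/q\ge\tau$, then $\omega^i$ increases with probability at most $1/(2m)$.*

*Proof.* (a) In a decrease, both tests in (10) fail. Failure of the second gives $|a_i\cdot(Y+W)|\le(1+k_2)|W|$. Failure of the first then gives $|F(W)|\le nc_0|W|^2$. By (A.1) and (A.2), this has probability at most $\Pr(|W|>L)+CL\sqrt{c_0}$. Take $L$ large and then $c_0$ small.

(b) We have $|a_i\cdot Y|\le R/\tau$. On $\{|W|\le L\}$, an increase therefore requires

$$\big(a_i\cdot(Y+W)\big)^2<\frac{k_1\big(RL+(m+1)L^2\big)}{n\tau}\quad\text{or}\quad|a_i\cdot W|<\frac{R}{\tau k_2}.$$

Since $a_i\cdot W$ has a bounded density, it suffices to take $L$ large and then $k_*$ small. ∎

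We now construct $V$. The function $s\mapsto e^{5\bar\varepsilon s}E\eta(W_{\rm lin})^{-s}$ has derivative $5\bar\varepsilon-r<0$ at $0$. Hence Lemma 1 applies with $j=0$ and some $s\in(0,1)$. Together with (A.4), it gives $P^TN^s\le\frac12N^s+C$.

Let $\Psi=\sum_{t<T}P^tN^s$. Then $N^s\le\Psi\le CN^s$, and

$$P\Psi=\Psi-N^s+P^TN^s\le(1-2c_1)\Psi+C_1$$

for some $c_1\in(0,1/4]$ and $C_1>0$. Fix $\beta\le1/64$ such that $e^{4\beta}(1-2c_1)\le1-c_1$. Put $K=16C_1/\beta$, and choose $R$ with $c_1R^s\ge10K\beta$. Define

$$x_0=\varepsilon^{-1}\ln^+(\omega^{\max}/\omega^\sharp),\qquad x_i=\varepsilon^{-1}\ln^+(\theta/\omega^i),\quad i=1,\dots,m.$$

Let $x$ be any of these functions, and let $\Delta x\in[-4,4]$ be its increment. Take $k_*$ from Lemma 2(b) with $\tau=e^{-5\bar\varepsilon}\omega^\sharp$. We claim that

$$E\Delta x\le-\tfrac12\qquad\text{if }x\ge4\text{ and }N\le R. \tag{A.7}$$

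For $x_i$ with $i\ge1$, Lemma 2(a) gives $E\Delta x\le\frac4{10}-\frac9{10}$. For $x_0$, every index with $\omega^i\ge e^{-5\bar\varepsilon}\omega^{\max}$ satisfies $\omega^i/q\ge\tau$. With probability at least $1/2$ all these factors decrease, and then $\Delta x_0=-4$. In any case $\Delta x_0\le1$. This proves (A.7).

Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{\beta\Delta x}\le1+\beta(E\Delta x+\frac14)$. Hence

$$e^{-\beta x}P\big[(K+\Psi)e^{\beta x}\big]\le K\,Ee^{\beta\Delta x}+e^{4\beta}P\Psi\le K+\Psi+K\beta\big(E\Delta x+\tfrac38\big)-c_1\Psi .$$

If $E\Delta x\le-\frac12$, or if $N>R$, the right side is at most $K+\Psi-K\beta/8-c_1\Psi/2$. By (A.7), the only remaining case is $N\le R$ and $x<4$, where $P[(K+\Psi)e^{\beta x}]$ is bounded by a constant. Therefore

$$V=(K+\Psi)\sum_{i=0}^me^{\beta x_i}$$

satisfies (11) with $c=\min(\beta/8,c_1/2)$. Among the constants, only $k_*$ depends on $\omega^\sharp$. ∎

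### Appendix A.3. Proof of Proposition 2

*Step 1: continuity and support.* At a fixed state, ties in the ranking have probability zero. So does equality in either test of (10). For the first test, this is because the quadratic parts of the two sides have ranks $1$ and $n\ge2$. The transition is therefore almost surely continuous at each state, and $P^t(\cdot,O)$ is lower semicontinuous for open $O$.

Let $u$ be a point with $\nabla F(u)\ne0$. Place $\mu$ samples at $u+t_i\nabla F(u)$, where $t_1<\dots<t_\mu$ are small and $\sum_i w_it_i=0$. Place the other samples far away, with distinct values of $F$. Then $W=u$. For nearby states and samples the ranking is constant, so $W$ is a fixed linear surjection of the samples. Thus the law of $W$ dominates a positive multiple of Lebesgue measure near $u$, locally uniformly in the state. In particular, it charges every nonempty open set.

*Step 2: an open small set.* Choose vectors $z_1,\dots,z_m$ with $a_i\cdot z_j=\mathbf 1_{i=j}$. Fix $\omega^\circ$ in the class with all entries at least $(\sum_i|z_i|)^2$. Start from $\phi^\circ=(0,0,\omega^\circ)$ and take two steps $u_1,u_2$. Put

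$$y_1=\frac{u_1}{\eta(u_1)\eta(u_2)},\qquad y_2=\frac{u_2}{\eta(u_2)}.$$

By (7),

$$Y_2=y_1+y_2,\qquad\Gamma_2=\alpha\Omega_0Ay_1+\alpha\Omega_1A(y_1+y_2).$$

This is a linear surjection of $(y_1,y_2)$. The map $u\mapsto u/\eta(u)$ is a local diffeomorphism away from the origin and one sphere. For almost every $(u_1,u_2)$, the following therefore hold: $\omega_1$ and $\omega_2$ are locally constant, Step 1 applies to both steps, and $(u_1,u_2)\mapsto(Y_2,\Gamma_2)$ is a submersion.

Fix such a pair and apply the implicit function theorem, with the initial state as a parameter. We obtain an open neighborhood $O$ of $\phi^\circ$ and a nonzero measure $\varphi$ such that $P^2(\phi,\cdot)\ge\varphi$ for all $\phi\in O$.

*Step 3: reaching $O$.* From time $1$ on, almost surely $a_i\cdot Y\ne0$ for all $i$. A short enough step then increases all penalty factors, by the second test. So with positive probability we reach $\omega\ge\omega^\circ$, entrywise.

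In this region, any nonempty set $\mathcal I$ of factors can be decreased while the others increase. Take

$$W=\rho u,\qquad u=\sum_{i\in\mathcal I}\frac{z_i}{\sqrt{\omega^i}},\qquad\rho\to\infty .$$

We have $|u|\le1$ and $\omega^i(a_i\cdot u)^2=\mathbf 1_{i\in\mathcal I}$, so $1\le u^\top Qu\le m+1$. After multiplication by $q/\rho^2$, the two sides of the first test tend to $\mathbf 1_{i\in\mathcal I}$ and to $k_1u^\top Qu/(2n)\in(0,1)$. For $i\in\mathcal I$, the second test fails when $\rho$ is large. The desired pattern thus occurs on a nonempty open set of steps. Moreover $(Y',\Gamma')\to0$ as $\rho\to\infty$, because $\eta$ grows exponentially.

Write $\omega^i=\omega^{\circ i}e^{\varepsilon j_i}$, where the $j_i\ge0$ are congruent modulo $5$. Choose $T$ so that every $d_i=(j_i+T)/5$ is an integer in $[1,T]$. Increase factor $i$ during the first $T-d_i$ steps, and decrease it during the last $d_i$ steps. This path stays in $\{\omega\ge\omega^\circ\}$ and ends at $\omega^\circ$. Its last step decreases all factors, and can be taken long enough to end in $O$.

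Hence $O$ is reached with positive probability from every state, and $\Phi$ is $\varphi$-irreducible. The open sets $\{P^t(\cdot,O)>1/j\}$, for $t,j\ge1$, cover the class. A compact set is covered by finitely many of them, and is therefore petite. ∎

### Appendix A.4. Proof of Theorem 1

Apply Proposition 1 with $\omega^\sharp=1$, and reduce $k_*$ below $n/m$. By (8),

$$AY=q\,\Omega^{-1}G,\qquad HY+A^\top\Gamma=q\,(Z-A^\top G).$$

This linear system in $(Y,\Gamma)$ is invertible, so

$$|Y|+|\Gamma|\le Cq\,(1+1/\omega^{\min})\,N. \tag{A.8}$$

By (11) and (A.8), the sublevel sets of $V$ in a class are relatively compact. They are petite by Proposition 2. By (B1), the chain is positive Harris recurrent and $\pi(V)\le C/c$. In particular, $\ln N$, $\ln\omega^i$, $\ln^+|Y|$ and $\ln^+|\Gamma|$ are integrable.

For the negative parts, (7) gives

$$\eta|Y'|\ge|a_1\cdot(Y+W)|,\qquad\eta|\Gamma'|\ge|\Gamma^1+\alpha\omega^1a_1\cdot(Y+W)|.$$

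Since $a_1\cdot W$ has a bounded density,

$$E_\phi\ln^-|Y'|\le C,\qquad E_\phi\ln^-|\Gamma'|\le C+|\ln\omega^1|.$$

Integrability follows from the invariance of $\pi$. The function $\mathcal R$ is bounded by (A.1).

Almost surely, $Y_t\neq0$ and $\Gamma_t\ne0$ for all $t\ge1$. By (B2), the time averages of $\ln|Y_t|$ and $\ln|\Gamma_t|$ have finite limits, so both sequences are $o(t)$. The martingale differences $\ln\eta(W_{t+1})-\mathcal R(\Phi_t)$ have bounded variance, so their averages tend to $0$. Applying (B2) to $\mathcal R$ now gives $t^{-1}\ln\sigma_t\to\pi(\mathcal R)$, and (12) follows. ∎

### Appendix A.5. Proof of Theorem 2

**Lemma 3.** *Assume A5. For all sufficiently large $d_\sigma$, we have $E\eta(W_{\rm lin})^{-1}<1$, and there are $C$ and $\rho<1$ such that the unconstrained ES on $f$ satisfies, from every initial state,*

$$E\big[\sigma_t^2(1+|X_t|/\sigma_t)^3\big]\le C\rho^t\,\sigma_0^2(1+|X_0|/\sigma_0)^3.$$

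*Proof.* Write $d=d_\sigma$. The first claim follows from $E\eta(W_{\rm lin})^{-1}=1-E\ell(W_{\rm lin})/d+O(d^{-2})$.

For the kernel $P_0$, define the bounded continuous function

$$\psi(y)=E_y\big[2\ell(W)+3K(|y+W|_H-|y|_H)\big].$$

As $|y|\to\infty$, the linear limit gives $E_y|y+W|_H-|y|_H=-c_w|Hy|/|y|_H+o(1)$. We can thus fix $K$ so that $\psi\le-1$ outside a compact set.

We claim that there is $T$ with

$$\sum_{t<T}P_0^t\psi(y)<0\qquad\text{for all }y. \tag{A.9}$$

Otherwise there are measures $\nu_T=T^{-1}\sum_{t<T}P_0^t(y_T,\cdot)$ with $\nu_T(\psi+1)\ge1$. Let $\nu$ be a vague limit point. It is invariant, because $P_0$ maps compactly supported continuous functions to continuous functions vanishing at infinity. Since $\psi+1\le0$ outside a compact set, $\nu(\psi+1)\ge1$. In particular, $\nu\ne0$.

The increments of $|y|_H$ have mean zero under $\nu$: apply invariance to $\min(|y|_H,L)$ and let $L\to\infty$. Hence A5 gives $\nu(\psi+1)<\nu(\mathbb R^n)\le1$, a contradiction. This proves (A.9).

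Now run the unconstrained ES from $(X_0,\sigma_0)=(y,1)$, which suffices by scale invariance. Put

$$b_t=\sigma_t^{-1}\big(\sigma_t+K|X_t|_H/d\big)^3,\qquad x=K|y|_H/d,\qquad S=\sum_{t=1}^T\ell(W_t),\qquad\tilde S=|X_T|_H-|y|_H .$$

Then

$$\frac{b_T}{b_0}=e^{-S/d}\Big(1+\frac{e^{S/d}-1+K\tilde S/d}{1+x}\Big)^3.$$

By (A.1), uniformly in $y$, we have $E[2S+3K\tilde S]=\sum_{t<T}E\psi(X_t/\sigma_t)+O(1/d)$. A Taylor expansion therefore gives

$$d\Big(\frac{Eb_T}{b_0}-1\Big)=\frac1{1+x}\sum_{t<T}E\psi(X_t/\sigma_t)-\frac x{1+x}\,ES+O(1/d).$$

Consider a sequence of pairs $(d,y)$ with $d\to\infty$.

- If $y$ converges, then $x\to0$, and the right side tends to the negative sum (A.9) at the limit point.
- If $|y|\to\infty$, the sum has upper limit at most $-T$, and $ES\to TE\ell(W_{\rm lin})>0$. The right side again has a negative upper limit.

It follows that $\sup_yEb_T/b_0<1$ for all large $d$. Iterating this bound proves the lemma, since $Eb_t\le Cb_0$ for $t<T$. ∎

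Fix $d_\sigma$ as in Lemma 3, and fix $\alpha>0$. Choose $\bar\varepsilon$ so small that $5\bar\varepsilon<r$, $4\bar\varepsilon<\alpha$ and $e^{15\bar\varepsilon}E\eta(W_{\rm lin})^{-1}<1$. The constants below are independent of $k_1,k_2$, of $\varepsilon\le\bar\varepsilon$, and of the class. Put $\delta_t=\gamma_t-\gamma_{\rm opt}$, $M=AH^{-1}A^\top$, and

$$B_t=\sigma_t^2N_t^3,\qquad\Delta_t=\delta_t^\top M\delta_t,\qquad J_t=g(X_t)^\top\Omega_t\,g(X_t),\qquad\mathcal E_t=B_t+\Delta_t .$$

*Step 1: the primal part.* For $\omega=0$ and $G=0$, the recursion (A.3) is that of $HX_t/\sigma_t$ for the unconstrained ES. By Lemma 3, this recursion satisfies $EB_T\le B_0/4$ for all large $T$. Fix such a $T$ for which Lemma 1 also holds with $(j,s)=(2,1)$, and let $R$ be the radius given there.

There is $\tau\in(0,e^{-\bar\varepsilon T}]$ such that $EB_T\le B_0/2$ whenever $N_0\le R$, $|G_0|\le\tau$ and $\omega_0^{\max}\le\tau$. Otherwise there would be a sequence of counterexamples, possibly with varying $\varepsilon,k_1,k_2$, along which $(G_0,\omega_0)\to0$ and $Z_0$ converges. Along it, the first $T$ steps of (A.3) converge almost surely to those of the unconstrained recursion, whatever the matrices $D_t$. Dominated convergence then gives a contradiction.

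If $N_0\le R$ and $|G_0|>\tau$, then $EB_T\le CB_0\le C\sigma_0^2|G_0|^2$. If $N_0>R$, Lemma 1 applies. Finally, $\sigma_0^2|G_0|^2\le\omega_0^{\max}J_0$. Therefore, for any $\bar\omega\le\tau$,

$$EB_T\le\tfrac12B_0+C\bar\omega J_0\qquad\text{if }\omega_0^{\max}\le\bar\omega. \tag{A.10}$$

*Step 2: the dual part.* Suppose that $\omega_0^{\max}\le\bar\omega\le\tau$ and $t<T$, so that $q_t=1$. Put

$$v=\Omega_tg(X_{t+1}),\qquad J_t^+=v\cdot g(X_{t+1}),\qquad p=\sigma_tZ_t^+=H(X_{t+1}-x_{\rm opt})+A^\top(\delta_t+v).$$

Then $\delta_{t+1}=\delta_t+\alpha v$ and $M\delta_t=AH^{-1}p-g(X_{t+1})-Mv$. Hence

$$\Delta_{t+1}-\Delta_t=-2\alpha J_t^++(\alpha^2-2\alpha)\,v^\top Mv+2\alpha\,v^\top AH^{-1}p.$$

Since $|v|^2\le e^{\bar\varepsilon T}\bar\omega J_t^+$, for small $\bar\omega$ the right side is at most $-\alpha J_t^++C\bar\omega|p|^2$.

By (A.1) and (A.4), $E|p|^2\le CB_0$. Since $a_i\cdot W$ has a bounded density and a bounded second moment, $E(x+a_i\cdot W)^2\ge cx^2$ for all real $x$. Thus $EJ_0^+\ge cJ_0$. Summing over $t<T$ gives

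$$E\Delta_T\le\Delta_0-cJ_0+C\bar\omega B_0. \tag{A.11}$$

Fix $\bar\omega$ so small that (A.10) and (A.11) add up to $E\mathcal E_T\le\mathcal E_0-c(B_0+J_0)$. The identity $M\delta_0=\sigma_0(AH^{-1}Z_0-MG_0)-g(X_0)$ gives $\Delta_0\le C(B_0+J_0/\omega_0^{\min})$. Therefore

$$E\mathcal E_T\le(1-c\,\omega_0^{\min})\,\mathcal E_0\qquad\text{if }\omega_0^{\max}\le\bar\omega. \tag{A.12}$$

From an arbitrary state, the identity $\delta_{t+1}=\delta_t+\alpha\sigma_tq_tG_t^+$ and (A.4) give

$$E\mathcal E_T\le Cq_0^2\,\mathcal E_0. \tag{A.13}$$

*Step 3: averaging.* Apply Proposition 1 with $\omega^\sharp=\bar\omega/e$. Reduce $k_*$ so that Theorem 1 applies and $k_*\le\min(1/2,\bar\varepsilon,\beta/3)$. The hypotheses then imply $\varepsilon\le k_*$.

The function $\ln(\mathcal E/\sigma^2)=\ln(N^3+\Gamma^\top M\Gamma)$ is $\pi$-integrable. For the stationary chain, we thus have $E\ln(\mathcal E_T/\mathcal E_0)=-2T\,\mathrm{CR}$. Conditional Jensen's inequality, (A.12) and (A.13) yield

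$$2T\,\mathrm{CR}\ \ge\ c\,E_\pi\big[\omega^{\min};\ \omega^{\max}\le\bar\omega\big]-E_\pi\big[C+2\ln q;\ \omega^{\max}>\bar\omega\big].$$

By (B1), $\pi(V)$ is bounded independently of $k_1,k_2,\varepsilon$ and the class. By (11) and Markov's inequality, the event $\{\omega^{\min}\ge\theta/e,\ \omega^{\max}\le\bar\omega\}$ has probability at least $1-Ce^{-\beta/\varepsilon}$.

On $\{\omega^{\max}>\bar\omega\}$, the ratio $y=\omega^{\max}/\omega^\sharp$ exceeds $e$ and is at least $q$. There we have $C+2\ln q\le Cy\le Ce^{1-\beta/\varepsilon}V$. Since $\theta\le1$, we conclude that

$$2T\,\mathrm{CR}\ge c\,\theta-Ce^{-\beta/\varepsilon}.$$

Finally, $\theta\ge\frac{c_0}4(k_1/k_2)^2$, whereas $e^{-\beta/\varepsilon}\le(k_1/k_2)^3\le k_*^2(k_1/k_2)^2$. Hence $\mathrm{CR}>0$ when $k_*$ is small enough. ∎

### Appendix A.6. Proof of Proposition 3

By rotation invariance, we may take $H$ diagonal. Let $\varpi$ be the limit profile. It is nonincreasing, has integral $1$, and vanishes on $(1/2,1)$. Convergence in $L^2$ gives $\lambda|w|^2\to\int\varpi^2$ and $w_1/|w|\to0$.

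*Step 1: limits of the selected sample.* Put $X^{(i)}=y+U^{\varsigma(i)}$. For $i\le\lambda/2$, the value $f(X^{(i)})$ is at most twice the sample average of $f$. So $\max_{i\le\lambda/2}|X^{(i)}|$ has bounded moments of all orders, uniformly in $\lambda$ and for bounded $y$.

Let $E_{y,x}$ denote expectation for $y+\mathcal N$ conditioned on the sublevel set of $f$ that has probability $x$. For $k=1,2$, define probability measures on $(0,1/2]$ by

$$\pi_k(dx)=\frac{-x\,d(\varpi^k)(x)}{\int\varpi^k}.$$

If $\lambda\to\infty$ and the starting points converge to $y$, then for every polynomial $u$,

$$\frac{\sum_iw_i^k\,u(X^{(i)})}{\sum_iw_i^k}\longrightarrow\int E_{y,x}[u]\,\pi_k(dx)\qquad\text{in }L^2. \tag{A.14}$$

For a profile proportional to $\mathbf 1_{(0,x]}$, this is the law of large numbers together with the convergence of sample quantiles. It extends to step profiles by linearity. The general case follows by approximating $\varpi^k$ in $L^1$ and using the moment bound above.

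Under $E_{y,x}$, and given the other coordinates, coordinate $j$ is a normal variable with parameters $(y_j,1)$ restricted to a bounded symmetric interval. Its mean is odd in $y_j$. The derivative of this mean is the variance, which lies in $(0,1)$. Consequently,

$$|E_{y,x}X|_H<|y|_H\ \text{ for }y\ne0,\qquad E_{0,x}X_j^2<1. \tag{A.15}$$

Moreover, $E_{0,x}X_j^2$ is nondecreasing in $x$. Indeed, given $f<\tau$, the density of $X_j$ is proportional to $e^{-u^2/2}\,\mathcal G(\tau-H_{jj}u^2/2)$, where $\mathcal G$ is the distribution function of $\sum_{i\ne j}H_{ii}\mathcal N_i^2/2$. Marginals of log-concave functions are log-concave [16], so $\mathcal G$ is log-concave. For $\tau_1<\tau_2$, the ratio $\mathcal G(\tau_1-z)/\mathcal G(\tau_2-z)$ is therefore nonincreasing in $z<\tau_2$, which gives the monotonicity.

The density $d\pi_2/d\pi_1$ is proportional to $\varpi(x-)+\varpi(x+)$, and so is nonincreasing. It follows that

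$$s_j:=\int E_{0,x}X_j^2\,\pi_2(dx)\ \le\ c_j:=\int E_{0,x}X_j^2\,\pi_1(dx)<1. \tag{A.16}$$

*Step 2: tightness.* The absolute values $a_{ij}=|X^{(i)}_j|$ determine the ranking. Given them, the signs of the $X_j^{(i)}$ are independent, with means $\tanh(y_ja_{ij})$. The coordinates of $y+W$ are thus conditionally independent, with means and variances

$$\sum_iw_ia_{ij}\tanh(y_ja_{ij})\qquad\text{and}\qquad\sum_iw_i^2a_{ij}^2\big(1-\tanh^2(y_ja_{ij})\big). \tag{A.17}$$

We claim that, for all large $\lambda$ and all $y$,

$$P_0f(y)\le f(y)-c\min(|y|^2,1)+C/\lambda. \tag{A.18}$$

- For small $|y|$, (A.17) gives $E(y_j+W_j)^2\le y_j^2\,E(\sum_iw_ia_{ij}^2)^2+C/\lambda$. The coefficient of $y_j^2$ tends to $c_j^2<1$ as $(\lambda,y)\to(\infty,0)$.
- On a compact set not containing $0$, the claim follows from (A.14), (A.15) and compactness.
- For large $|y|$, use convexity and the monotonicity of the weights: $f(y+W)$ is at most the average of the $\lfloor\lambda/2\rfloor$ best values. Form $\lfloor\lambda/2\rfloor$ disjoint pairs of samples, and keep in each pair the one with smaller $Hy\cdot U$. Comparison with this selection gives $P_0f(y)\le f(y)-|Hy|/\sqrt\pi+n$.

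The same pairing gives $c_w\ge1/\sqrt\pi$. Hence $\zeta\to\infty$, and (6) proves the first half of A5.

Let $\nu$ be an invariant probability of $P_0$. By (A.18), for every $y$, the time averages of $P_0^t\min(|\cdot|^2,1)(y)$ have upper limit at most $C/\lambda$. Integrating with Fatou's lemma gives $\int\min(|y|^2,1)\,d\nu\le C/\lambda$.

We also have $E_y|W|^2\le C(\min(|y|^2,1)+1/\lambda)$. For $|y|\le1$ this follows from (A.17), and otherwise from $E_y|W|^2\le n\lambda|w|^2$. So, if $Y\sim\nu$, the variables $Y/|w|$ are tight and the variables $W/|w|$ are bounded in $L^2$, uniformly in $\nu$ and in large $\lambda$.

*Step 3: the stationary limit.* Let $\mathbf C=\operatorname{diag}(c_j)$ and $\mathbf S=\operatorname{diag}(s_j)$. Suppose that $y/|w|\to\xi$. Then (A.14), (A.17), $w_1/|w|\to0$ and Lindeberg's theorem show that $(y+W)/|w|$ converges in law to $\mathbf C\xi+\mathbf S^{1/2}\mathcal N$.

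Along any sequence of invariant probabilities with $\lambda\to\infty$, every limit law of $Y/|w|$ is therefore stationary for this autoregression. It is thus the centered normal law with variances $s_j/(1-c_j^2)$. Hence $W/|w|$ converges to a centered normal vector with independent coordinates, of variances

$$\frac{(1-c_j)^2s_j}{1-c_j^2}+s_j=\frac{2s_j}{1+c_j}\le\frac{2c_j}{1+c_j}<1,$$

by (A.16). By uniform integrability, $E|W|/|w|$ tends to a limit smaller than $e_n$. This proves the second half of A5. ∎

### Appendix A.7. Proof of Theorem 3

We call $S$ *$v$-sub-Gaussian* if $Ee^{zS}\le e^{z^2v/2}$ for all real $z$. We use three standard facts [6].

- A centered $L$-Lipschitz function of a standard normal vector is $L^2$-sub-Gaussian.
- A centered sum of $m$ independent indicators is $m/4$-sub-Gaussian.
- The maximum of $0$ and of $\lambda!$ variables that are $v$-sub-Gaussian, possibly dependent, has mean at most $\sqrt{2v\Lambda}$.

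*(i)* Put $x_i=g_i(X)/(|w|\sigma)$ and $\xi=AW/|w|$, so that $x'=(x+\xi)/\eta$. The rows of $A$ are orthonormal. Hence, given the past, $\xi$ is one of $\lambda!$ standard normal vectors in $\mathbb R^m$. A decrease of $\omega^i$ requires $k|\xi_i|\ge|x_i|$.

For real $z$, and with $T=\lceil99k^2\rceil$, define

$$u_j(z)=\frac k{\sqrt{k^2+j}}\exp\Big(-\frac{z^2}{2(k^2+j)}\Big),\qquad\psi=\sum_{0\le j<T}u_j .$$

For a standard normal scalar $\mathcal N_1$, we have $Eu_j(z+\mathcal N_1)=u_{j+1}(z)$. Since $u_T\le1/10$,

$$E\psi(z+\mathcal N_1)\le\psi(z)-u_0(z)+\tfrac1{10},\qquad\text{while}\qquad\Pr(k|\mathcal N_1|\ge|z|)\le u_0(z). \tag{A.19}$$

Comparing sums with integrals gives

$$\Big|\frac{d\psi}{dz}\Big|\le\frac k{\sqrt e}(1+\ln100)\le3.4k,\qquad\Big|z\frac{d\psi}{dz}\Big|\le\frac2e(1+18k^2)\le14k^2 .$$

Since $\psi$ decreases with $|z|$, the second bound implies $\psi(z/\eta)\le\psi(z)+14k^2\ln^+\eta$.

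Let $\bar\psi$ and $\bar u_0$ denote averages over the $m$ coordinates. Let $\vartheta$ be the fraction of penalty factors that decrease in the current step. By (A.19) and the three facts above, given the past,

$$E\vartheta\le\bar u_0(x)+\tfrac12\sqrt{2\Lambda/m},$$

$$E\bar\psi(x+\xi)\le\bar\psi(x)-\bar u_0(x)+\tfrac1{10}+3.4k\sqrt{2\Lambda/m},$$

$$E\ln^+\eta\le\frac{\sqrt{2\Lambda}}{d_\sigma e_n}\le\frac2{d_\sigma}\sqrt{\frac\Lambda n}.$$

The last step uses $e_n\ge\sqrt{n/2}$. Combining these bounds gives

$$E\big[\vartheta+\bar\psi(x')-\bar\psi(x)\big]\le\kappa .$$

The variables in this inequality are bounded. By the strong law for martingales, the time averages of $\vartheta$ almost surely have upper limit at most $\kappa$. The increment of $\frac1m\sum_i\ln\omega^i$ is $\varepsilon(1-5\vartheta)$, which proves the first inequality of (i).

For the second, let $i$ maximize $\omega_t^i$. Then

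$$\frac{|\gamma_{t+1}-\gamma_t|}{\sigma_t}\ge\alpha\,\omega_t^{\max}\,\Big|\frac{g_i(X_t)}{\sigma_t}+a_i\cdot W_{t+1}\Big|.$$

By the bounded density of $a_i\cdot W_{t+1}$ and the Borel–Cantelli lemma, the last factor is eventually at least $t^{-2}$.

*(ii)* For a stationary chain, $\omega_t^{\max}$ would be tight, which contradicts (i). If (12) held, the sequence $t^{-1}\ln(|\gamma_{t+1}-\gamma_t|/\sigma_t)$ would have upper limit at most $0$, which also contradicts (i).

*(iii)* Let $\Pi$ be the orthogonal projection onto $\ker A$, and put $y=\Pi Y$. Almost surely, $y\ne0$ from time $1$ on. Define

$$\rho=\Big(\frac{|y|}{|y+\Pi W|}\Big)^{1/2}.$$

Since $\dim\ker A\ge3$, the function $1/|\cdot|$ is superharmonic on $\ker A$. Hence

$$E\,\frac{|y|}{\big|y+|w|\Pi\mathcal N\big|}\le1, \tag{A.20}$$

and (A.1) gives $E\rho^2\le\lambda!$. We claim that

$$E\rho\le1+Cq^{-1/8}. \tag{A.21}$$

Suppose first that $|y|>\sqrt q$. On $\{|W|\le q^{1/4}/2\}$ we have $\rho\le1+q^{-1/4}$. The complement has probability at most $Cq^{-1/2}$, so (A.21) follows from the Cauchy–Schwarz inequality.

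Suppose now that $|y|\le\sqrt q$. Since $H=I$,

$$F(u)=F(u-\Pi u)+\frac{y\cdot\Pi u+|\Pi u|^2/2}{q}.$$

The second term is at most $q^{-1/2}(|\Pi u|+|\Pi u|^2)$ in absolute value. The Hessian of the first term has an eigenvalue at least $1$.

Let $W^\circ$ be the step obtained by ranking on the first term alone. That ranking is independent of the vectors $\Pi U^j$, so $\Pi W^\circ$ has the law of $|w|\Pi\mathcal N$. By (A.20), the corresponding ratio $\rho^\circ$ has mean at most $1$.

For each pair of samples, condition on one sample and on the projection of the other onto $\ker A$. By (A.2), the two rankings order this pair differently with probability at most $Cq^{-1/4}$. Hence $\Pr(W\ne W^\circ)\le Cq^{-1/4}$, and

$$E\rho\le E\rho^\circ+\sqrt{\lambda!\,\Pr(W\neq W^\circ)}\le1+Cq^{-1/8}.$$

This proves (A.21). Conditionally on the first iteration, the process

$$|\Pi(X_t-x_{\rm opt})|^{-1/2}\prod_{1\le j<t}\big(1+Cq_j^{-1/8}\big)^{-1},\qquad t\ge1,$$

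is therefore a nonnegative supermartingale, and so is almost surely bounded. By (i), $\sum_jq_j^{-1/8}<\infty$ almost surely, so the product has a positive limit. Thus $|\Pi(X_t-x_{\rm opt})|$ stays bounded away from $0$. ∎

## Appendix B. Results on Markov Chains

A kernel $P$ is *$\varphi$-irreducible* if, for some nonzero measure $\varphi$, every set of positive $\varphi$-measure is reached with positive probability from every state. A set is *petite* if, on that set, some mixture of the kernels $P^t$ dominates a fixed nonzero measure. We use the following two results.

**(B1)** [13, Theorems 11.3.4 and 14.3.7] Let $P$ be $\varphi$-irreducible. Suppose that a finite function $V\ge1$ has petite sublevel sets and satisfies $PV\le(1-c)V+C$ with $c\in(0,1)$. Then the chain is positive Harris recurrent, and its invariant probability satisfies $\pi(V)\le C/c$.

**(B2)** [13, Theorem 17.0.1] Suppose that the chain is positive Harris recurrent and that $\pi(|u|)<\infty$. Then $t^{-1}\sum_{j=1}^tu(\Phi_j)\to\pi(u)$ almost surely, from every initial state.
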